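# How Much Can Whimpy GPUs Help? Exact Capacity and Sharp Mixing Gains for Pipelined Training of Uniform Layer Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

HetPipe trains DNN models on virtual workers that mix fast and whimpy GPUs. We determine how far this approach can be taken for a chain of $L$ identical layers, when activation memory is pooled, communication is free, and the number of minibatches in flight is capped. We give a throughput bound that holds for every schedule, with any placement of layers and any recomputation of activations. At every depth and for every mix of GPU speeds, the bound is attained in the limit as the cluster is scaled up.

We then compare mixed virtual workers with schedules that run each minibatch on one GPU type and use the same resources. Suppose that speeds differ by a factor of at most $R$, and that a backward step takes a fixed multiple $\kappa$ of a forward step. Without recomputation, as in HetPipe, mixing raises capacity by a factor of at most $4R/(3R+1)<4/3$, and this is sharp. With recomputation, the largest gain as $L\to\infty$ is

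$$\frac{1+o(1)}{1/R+2(1+\kappa)\ln\ln L/\ln L}.$$

If the cap on minibatches in flight is removed, the gain is bounded by a constant depending only on $\kappa$.

## 1 Introduction

Consider a laboratory with a few new GPUs and a room full of old ones. It can give each generation its own pipelines, or it can build pipelines that cross generations. After trying several arrangements it knows which of them was fastest. It still does not know whether an untried one would be much faster.

Park et al. [1] studied this choice in HetPipe, which combines pipelined model parallelism (PMP) inside a *virtual worker* with data parallelism (DP) across virtual workers. Their experiments show that the allocation of GPUs matters, and that memory limits how many minibatches a virtual worker can hold. They also mention recomputation as an optimization that HetPipe could adopt. This leaves several questions. What is the best throughput of a heterogeneous cluster over all schedules? How much of it comes from mixing GPU types? Does recomputation change what the whimpy GPUs should do?

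We answer these questions for identical layers, pooled memory and free communication. There are three results.

First, we find the capacity of a heterogeneous cluster exactly (Theorem 1). Once resources are given prices, the least cost of a minibatch is the total cost of the $L$ cheapest words in an explicit code. The lower bound assigns a distinct word to each layer of an arbitrary schedule. The matching construction shows that the cheapest words can always be executed on time, even when slow GPUs must feed fast ones.

Second, in HetPipe's setting without recomputation, mixing speeds is worth at most $4R/(3R+1)$ (Theorem 2). For a twofold speed difference this is $8/7$. This result and the next assume that all types have the same ratio of backward to forward time.

Third, with recomputation we find the largest gain up to a factor $1+o(1)$ as $L\to\infty$ (Theorem 3). For fixed $R$ it tends to $R$, and over all $R$ it has order $\log L/\log\log L$. In the extremal clusters the whimpy GPUs hold no pipeline stage: they only rebuild activations for the fast GPUs. An unbounded gain requires both recomputation and a cap on minibatches in flight, which is HetPipe's limit on local staleness.

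## 2 Background

### 2.1 DNN Training

A minibatch has an input $x_0$ and activations $x_1,\dots,x_L$, where $L\ge2$. The forward task $F_i$ computes $x_i$ from $x_{i-1}$. The backward task $B_i$ reads $x_i$ and, if $i<L$, the output of $B_{i+1}$. Each backward task runs once. A forward task may run several times, so an activation can be discarded and recomputed later.

### 2.2 Data Parallelism and Staleness

HetPipe uses $N$ virtual workers, each with at most $N_m=s_{local}+1$ concurrent minibatches. Its regret bound grows at least as fast as $\sqrt{NN_m}$, so concurrency is a limited resource. We model this by allowing at most $Q$ minibatches in flight. For HetPipe, $Q=NN_m$. Our results concern throughput under this cap, and we make no new claim about convergence.

### 2.3 Model Parallelism and Pipeline Execution

Two earlier theories are closest to ours. Griewank and Walther [2, 3] study parallel reversal schedules, in which auxiliary processors recompute states so that the backward pass never pauses. They minimize the peak resources of one reversal on identical processors. Our construction uses their idea of just-in-time recomputation.

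Qi et al. [4] build a pipeline by repeating the schedule of one microbatch, and derive its memory from the lifespans of activations. We use the same repetition. The problem we solve is to find the best schedule to repeat, among all schedules, when processors differ in speed.

**Table 1: Comparison with the closest studies**

| | Parallel reversal [2, 3] | Qi et al. [4] | HetPipe [1] | This paper |
|---|---|---|---|---|
| Unequal processor speeds | No | No | Yes | Yes |
| Concurrent minibatches | No | Yes | Yes | Yes |
| Optimizes recomputation | Yes | No | No | Yes |
| Optimality over all schedules with recomputation | Peak resources at minimum time | No | No | Capacity |

## 3 System Overview

**Cluster:** There are $K$ GPU types. Type $g$ has $n_g$ GPUs, and takes time $\sigma_g>0$ for a forward task and $\beta_g>0$ for a backward task. A GPU runs one task at a time, without preemption.

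The cluster has $M$ memory slots. A task reads its inputs when it starts. Its output occupies one slot from that moment until it is discarded, which is no earlier than the end of the task. Time intervals are half-open. A minibatch is *in flight* from the start of its first task to the end of its last. We write $Q=\infty$ when there is no cap.

Any GPU can access any slot at no cost. The input $x_0$, the weights and scratch space are not counted in $M$. Charging for these, for communication, or for the location of a slot only restricts the schedules. The throughput bound in Theorem 1 therefore survives such charges, while its attainability depends on the idealization.

**Capacity:** The *throughput* of a schedule is the upper limit of the number of minibatches finished by time $t$, divided by $t$. The *$k$-fold cluster* has $\lfloor kn_g\rfloor$ GPUs of type $g$, $\lfloor kM\rfloor$ slots and cap $\lfloor kQ\rfloor$. The *capacity* is the limit, as $k\to\infty$, of its best throughput divided by $k$. This definition allows $n_g$, $M$ and $Q$ to be positive reals.

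**Plans:** A *plan* specifies the tasks of one minibatch, their start times and GPU types, and when their outputs are discarded. A plan is *unmixed* if it uses one GPU type, and *plain* if it runs each forward task once. HetPipe's Node Partition policy uses plain unmixed plans. Its Equal Distribution and Hybrid Distribution policies use plain mixed plans.

**Prices:** A price vector $\pi=(p_1,\dots,p_K,\mu,\nu)\ge0$ charges, per unit time, $p_g$ for a busy GPU of type $g$, $\mu$ for an occupied slot, and $\nu$ for being in flight. This gives every plan a cost. The whole cluster is worth

$$V(\pi)=\sum_g p_gn_g+\mu M+\nu Q$$

per unit time. If $Q=\infty$, we set $\nu=0$ and omit the last term.

**Words:** Put

$$\varphi(y)=\min_g\sigma_g(p_g+\mu+y),\qquad \psi(y)=\min_g\beta_g(p_g+\mu+y).$$

These are the least costs of a forward and a backward task that keep resources of total price $y$ waiting.

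A *word* is a nonempty sequence $w=(j_1,\dots,j_r)$ of nonnegative integers. Write $|w|=j_1+\dots+j_r$, and define

$$c(w)=\varphi(\nu+\mu j_1)+\sum_{t=2}^r\varphi(\mu j_t)+\psi(\nu+\mu|w|).\tag{1}$$

The word describes a layer that is computed $r$ times. The $t$-th pass over the layer has saved $j_t$ activations before reaching it.

Let $C(\pi)$ be the least total cost of $L$ distinct words. The minimum exists. If $\mu>0$, only finitely many words lie below any given cost. If $\mu=0$, all one-letter words have the least cost.

## 4 Model Parallelism Within a Minibatch

In this section we show that the cheapest plan costs exactly $C(\pi)$.

**Lemma 1.** *Every plan costs at least $C(\pi)$. Every plain plan costs at least the total cost of the words $(0),\dots,(L-1)$.*

*Proof.* **Normalizing the plan.** Suppose that two runs $e,e'$ of the same $F_i$ have nested running intervals, with $e'$ inside $e$. Delete $e$, send its readers to $e'$, and keep the output of $e'$ as long as either output was kept. No resource use increases. After repeating this, the runs of each $F_i$ start and finish in the same strict order.

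Next, let every reader of $x_i$ read the most recently finished copy. Discard each copy at its last read, or on completion if it is never read. At any instant, at most one finished copy of $x_i$ is now kept. It is kept only if a later task reads $x_i$ before another copy finishes, and in that case the old plan also kept a finished copy. So the cost has not increased.

**Lineages.** Tracing inputs back from $B_\ell$ gives runs $e_\ell(1),\dots,e_\ell(\ell)$ of $F_1,\dots,F_\ell$. Call them *lineage* $\ell$, and let lineage $0$ be empty. We claim that

$$e_\ell(i)\text{ equals or follows }e_{\ell'}(i)\qquad(i\le\ell<\ell').\tag{2}$$

For $i=\ell$, this holds because $B_\ell$ starts after $e_{\ell'}(\ell+1)$. It extends to smaller $i$ because a later reader never reads an older copy.

Two lineages share an initial sequence of runs. Let $d(\ell,\ell')$ be its length. By (2), a run shared by two lineages belongs to every lineage between them. Hence

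$$d(\ell,\ell'')=\min\{d(\ell,\ell'),d(\ell',\ell'')\}\qquad(\ell<\ell'<\ell'').\tag{3}$$

**Assigning words.** We build a tree of integer intervals, called *blocks*, with root $[0,L]$. Given a block $[a,b]$ with $a<b$, the function $d(\cdot,b)$ is nondecreasing on $[a,b-1]$. Its maximal intervals of constancy are the children of the block. Write child $j$ as $[y_j,y_{j+1}-1]$, where $a=y_0<\dots<y_m=b$. Each index in $[0,L]$ is the right end of exactly one block.

The *pass* of $[a,b]$ consists of $e_b(a+1),\dots,e_b(b)$. Its *segment* $j$ consists of the layers $y_j<\ell\le y_{j+1}$. Within this block, such a layer has the word $(j)$ if $\ell=y_{j+1}$. Otherwise its word is $j$ followed by its word within child $j$.

Let $w_\ell$ be the word of layer $\ell$ within the root. These $L$ words are distinct. Each letter of $w_\ell$ corresponds to one pass that contains a run of $F_\ell$.

For a child $[a',b']$ of $[a,b]$, we have

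$$d(b',b'+1)=d(b',b)=d(a',b)\le a'.\tag{4}$$

The first equality is trivial if $b'+1=b$. Otherwise it follows from (3) and $d(b'+1,b)>d(b',b)$. By (3) and (4), no run in the child's pass belongs to a lineage above $b'$. Thus different passes have no run in common.

The value in (4) is positive whenever $a'>0$. For a child other than child $0$, it exceeds the value for child $0$. For child $0$, we have $a=a'>0$. By induction from the root, the parent's own value is positive, so all lineages in $[a,b]$ share their first run.

**Charging memory.** Say that lineage $\ell$ *holds* the output of $e_\ell(i)$ from the start of that run until the start of its next task, which is $e_\ell(i+1)$ or $B_\ell$. At each instant, assign every held copy to the highest lineage holding it. We use two facts.

1. For a block $[0,b]$, lineage $b$ is assigned a slot throughout the block's pass. Indeed, it shares no run with a higher lineage.
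2. For a child $[a',b']$ of $[a,b]$ with $a'>0$, lineage $b'$ is assigned a slot from the start of $e_b(a'+1)$ to the start of $B_{b'}$.

To prove the second fact, let $d\ge1$ be the value in (4), and let $t$ be the start of $e_b(d+1)=e_{b'+1}(d+1)$. Lineage $b'$ has begun by time $t$. By (2), every higher lineage has by then started its run of $F_{d+1}$. From $t$ on, no higher lineage holds a copy belonging to lineage $b'$. Since $d\le a'$, the fact follows.

If the child is child $j$, the interval in the second fact contains the parent's runs in segments $j,j+1,\dots$. It also contains $B_b,\dots,B_{b'+1}$. Charge each of these tasks one slot for its duration. Likewise, charge each run covered by the first fact. Each lineage is used in only one of the two facts, and for tasks that are disjoint in time, so nothing is counted twice.

A run in segment $j$ receives $j+1$ charges. They come from children $0,\dots,j$, except that the first fact replaces child $0$ when the block begins at $0$.

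For $B_\ell$, consider the blocks visited in defining $w_\ell$, and their children that lie entirely below $\ell$. There are $|w_\ell|+1$ such children, and they partition $[0,\ell-1]$. All but the one containing $0$ give a charge. Including its own output, $B_\ell$ is charged $|w_\ell|+1$ slots.

Finally, the time in flight contains the root pass and all backward tasks, which are disjoint in time. Charge these tasks at rate $\nu$, and charge every task for its GPU. By (1), the tasks of layer $\ell$ are charged at least $c(w_\ell)$ in total.

In a plain plan, $d(\ell,L)=\ell$, so $w_\ell=(\ell-1)$. ∎

**Constructing a Plan:** The bound for plain plans is attained by running $F_1,\dots,F_L,B_L,\dots,B_1$ without pauses, each on a type that attains its term in (1). If $\mu=0$, this plan costs $C(\pi)$. Otherwise, scale the prices so that $\mu=1$.

Let $W$ consist of $L$ cheapest words. Decreasing a letter, or deleting a letter other than the first, strictly lowers the cost. So $W$ is closed under both operations. In particular, its words have length at most $L$ and letter sum at most $L-1$.

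Order $W$ lexicographically, except that each word comes after its extensions. Identify the words, in this order, with layers $1,\dots,L$. We write concatenation with commas. The plan is as follows.

1. Run $B_L,\dots,B_1$ without pauses. The task of word $w$ uses a type attaining $\psi(\nu+|w|)$.
2. Let $u$ be empty or a word with a proper extension in $W$. Its proper extensions in $W$ are consecutive layers. *Pass $u$* computes them in order without pauses, and ends just as the backward task of its last layer starts.
3. In pass $u$, the layers with prefix $(u,j)$ form segment $j$. They use a type attaining $\varphi(\nu+j)$ if $u$ is empty, and $\varphi(j)$ otherwise. Ties are broken by a fixed order of the types.
4. Pass $u$ keeps the output of each layer $(u,j)$ until that layer's backward task starts. Every other output is passed to the next task and discarded.

The difficulty is that a later pass may use slower GPUs than its parent. It could then need to start before its input exists. The next lemma shows that this never happens for the cheapest words.

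**Lemma 2.** *Pass $(u,j)$ starts no earlier than segment $j$ of pass $u$.*

*Proof.* Let $\tau_i$ be the duration of a run in segment $i$ of pass $u$, and $\tau'_k$ that of a run in segment $k$ of pass $(u,j)$. Let $\theta(w)$ be the duration of the backward task of $w$.

If a type with duration $\tau$ attains $\varphi(y)$, then

$$\varphi(y+1)-\varphi(y)\le\tau\le\varphi(y)-\varphi(y-1).\tag{5}$$

The same holds for $\psi$. Since $\varphi(-1)\ge0$, summing gives

$$\tau'_0+\dots+\tau'_k\le\varphi(k).\tag{6}$$

Let $T$ be the largest cost in $W$. Let $Z$ be the set of sequences $z$, including the empty one, with $(u,j,z)\in W$. For $z\in Z$, put $S=|(u,j,z)|$ and

$$\rho(z)=T-c(u,j,z),\qquad \Delta(z)=\psi(\nu+S+1)-\psi(\nu+S),$$

$$m(z)=\min\{\rho(z),\Delta(z)\}.$$

*Time available.* For $z\in Z$, let $I$ be the largest integer with $(u,I,z)\in W$, and set

$$A(z)=\sum_{i=j}^{I}\tau_i+\sum_{i=j+1}^{I}\theta(u,i,z).$$

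Consider the interval from the start of segment $j$ of pass $u$ to the end of pass $(u,j)$. It consists of the rest of pass $u$, the backward tasks of the later segments, and the backward task of $(u,j)$. By the closure of $W$, its length is

$$\theta(u,j)+\sum_{z\in Z}A(z).$$

The word $(u,I+1,z)$ is not in $W$, so it costs at least $T$. Raising $j$ to $I+1$ one step at a time and applying (5) gives $\rho(z)\le A(z)+\Delta(z)$. Since also $A(z)\ge0$,

$$A(z)\ge\rho(z)-m(z).\tag{7}$$

*Time needed.* Pass $(u,j)$ lasts $D=\sum_{(k,z)\in Z}\tau'_k$. Fix $z\in Z$. If $h$ is the largest integer with $(h,z)\in Z$, then (1) gives

$$\rho(z)=\rho(h,z)+\varphi(h)+\sum_{k=0}^{h-1}\Delta(k,z).$$

By (6),

$$\rho(z)\ge\sum_{k:(k,z)\in Z}\bigl(\tau'_k+m(k,z)\bigr).\tag{8}$$

This also holds if there is no such $h$, because $\rho(z)\ge0$.

Every nonempty member of $Z$ is uniquely of the form $(k,z)$ with $z\in Z$. When we sum (7) and (8) over $Z$, all the terms $m(z)$ therefore cancel except one:

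$$\sum_{z\in Z}A(z)\ge D-m(\varnothing).$$

By (5), $m(\varnothing)\le\Delta(\varnothing)\le\theta(u,j)$. The available time is thus at least $D$. ∎

**Lemma 3.** *The constructed plan is valid and costs $C(\pi)$.*

*Proof.* Pass $(u,j)$ reads the same copy $x_y$ as the first run in segment $j$ of pass $u$. If $j>0$, this is the kept output of layer $(u,j-1)$. If $j=0$, it is the input of pass $u$, which by induction is $x_0$ or a kept output. By Lemma 2, the copy is ready in time. A kept copy remains until $B_y$ starts, which is after pass $(u,j)$ ends. Rules 2 and 4 supply the input of every backward task. So the plan is valid.

By Lemma 2, no pass starts before the root pass. The time in flight is therefore the length of the root pass plus that of the backward tasks.

The kept output of $(u,i)$ waits through the runs of pass $u$ in segments above $i$, and then through the backward tasks of those segments. Charge its waiting time to those tasks. Including its own output, a run in segment $j$ pays for $j+1$ slots, and the backward task of $w$ pays for $|w|+1$. Layer $w$ therefore costs exactly $c(w)$. ∎

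## 5 Data Parallelism with Multiple Minibatches

We now pass from one minibatch to the cluster, using linear programming duality and periodic repetition. Put

$$k_0=\frac{2(K+2)L^2}{\min\{n_1,\dots,n_K,M,Q\}}.$$

**Lemma 4.** *Let $\mathcal P$ be one of four classes: all plans, plain plans, unmixed plans, or plain unmixed plans. Let $C_{\mathcal P}(\pi)$ be the least cost in the class, and let*

$$\lambda_{\mathcal P}=\min_{\pi:\,C_{\mathcal P}(\pi)>0}\frac{V(\pi)}{C_{\mathcal P}(\pi)}.$$

*On the $k$-fold cluster, a schedule using plans in $\mathcal P$ has throughput at most $k\lambda_{\mathcal P}$. For $k>k_0$, throughput $(k-k_0)\lambda_{\mathcal P}$ is achieved by repeating at most $K+2$ such plans, each with a fixed period.*

*Proof.* The minibatches finished by time $t$ cost at most $tkV(\pi)$ together, and at least $C_{\mathcal P}(\pi)$ each. This gives the upper bound.

As the prices vary, Section 4 produces only finitely many plans, up to a shift in time. Each has at most $2L^2$ tasks. For the unmixed classes, apply Section 4 to each type separately. Thus each class has a finite subfamily containing a cheapest plan for every $\pi$.

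Give each plan $P$ in this subfamily a rate $\lambda_P\ge0$. Maximize $\sum_P\lambda_P$, subject to the average use of each resource being at most $n_g$, $M$ or $Q$, respectively. This program is feasible and bounded. Its dual minimizes $V(\pi)$ subject to $C_{\mathcal P}(\pi)\ge1$, so its value is $\lambda_{\mathcal P}$. A basic optimal solution uses at most $K+2$ plans.

Launch each of these plans at equally spaced times, at rate $(k-k_0)\lambda_P$. An interval of length $t$ repeated at rate $\lambda$ covers any instant at most $\lambda t+1$ times. So the demand for a resource exceeds its average by at most $2(K+2)L^2$. By the choice of $k_0$, and since demands are integers, the $k$-fold cluster suffices. Each task can then be assigned, when it starts, to a free GPU of its type. ∎

Lemmas 1, 3 and 4 give our first result.

**Theorem 1.** *In the model of Section 3, for every $L\ge2$ and every cluster, no schedule has throughput above*

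$$\lambda^*=\min_{\pi:\,C(\pi)>0}\frac{\sum_gp_gn_g+\mu M+\nu Q}{C(\pi)},$$

*where $C(\pi)$ is the total cost of the $L$ cheapest words under (1). For $k>k_0$, the $k$-fold cluster achieves $(k-k_0)\lambda^*$. Hence the capacity is exactly $\lambda^*$.*

## 6 Mixing Analysis

The *mixing gain* of a cluster is its capacity divided by its capacity with unmixed plans. The *plain mixing gain* is the same ratio with both sides restricted to plain plans.

Both sides draw on the same pool of memory and the same cap, so these ratios isolate the benefit of combining speeds. They do not measure the other reasons for mixing in HetPipe, namely balancing memory, avoiding stragglers and reducing parameter traffic. Our examples of large gains remain valid against a Node Partition policy that cannot share memory, since that policy is more restricted.

We make two assumptions.

**Assumption 1. (Proportional times)** *There is a constant $\kappa>0$ such that $\beta_g=\kappa\sigma_g$ for all $g$. We write $\eta=1+\kappa$.*

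**Assumption 2. (Speed ratio)** *We have $\max_g\sigma_g\le R\min_g\sigma_g$, where $1\le R\le\infty$.*

**Theorem 2.** *Under Assumptions 1 and 2, the plain mixing gain is at most $4/(3+1/R)$. For every finite $R$, clusters with two types approach this value as $L\to\infty$.*

*Proof.* Apply Lemma 4 at the optimal prices for the unmixed class. It suffices to bound the ratio of the two least costs at every price vector.

Put $h(x)=\varphi(\nu+\mu x)$ and $\bar x=(L-1)/2$. The cheapest plain plan costs $\eta\sum_{j=0}^{L-1}h(j)$. For a single type the summand is affine in $j$, so the cheapest plain unmixed plan costs $\eta Lh(\bar x)$.

On $[-\tfrac12,\infty)$, the function $h$ is nonnegative and concave. Its slopes lie between $\mu\min_g\sigma_g$ and $\mu\max_g\sigma_g$. Let $\gamma$ be the slope of its chord over $[-\tfrac12,\bar x]$, so that $\gamma\le2h(\bar x)/L$. For $0\le t\le L/2$,

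$$h(\bar x-t)\ge h(\bar x)-\gamma t,\qquad h(\bar x+t)\ge h(\bar x)+\gamma t/R.$$

By concavity, $h(j)$ is at least the average of $h$ over $[j-\tfrac12,j+\tfrac12]$. Hence

$$\sum_{j=0}^{L-1}h(j)\ge Lh(\bar x)-\frac{\gamma L^2}{8}\Bigl(1-\frac1R\Bigr)\ge\frac{3+1/R}{4}\,Lh(\bar x).$$

For sharpness, take $L$ even, $Q=\infty$, and two types with forward times $1$ and $R$. Consider the plain plan without pauses that puts the first half of the layers on the slow type and the second half on the fast type. Give the cluster exactly the average resources that this plan needs at rate $1$. In particular,

$$n_{\rm fast}=\eta L/2,\qquad M=(1+o(1))\,\eta(R+3)L^2/8.$$

The repetition in Lemma 4 shows that the plain capacity is at least $1$.

Suppose that plain unmixed plans run at rate $x$ on the fast type and $y$ on the slow type. The fast GPUs force $x\le\tfrac12$. A plain plan with forward time $\sigma$ uses at least $\eta\sigma L(L+1)/2$ slot-time, so $x+Ry\le(R+3)/4+o(1)$. Together these give $x+y\le(3R+1)/(4R)+o(1)$. ∎

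With recomputation the answer is different. We leave the proof of the next theorem to Appendix A.

**Theorem 3.** *Fix $\kappa>0$. Let $\Gamma(L,R)$ be the supremum of the mixing gain over all clusters and caps satisfying Assumptions 1 and 2. As $L\to\infty$, uniformly in $1\le R\le\infty$,*

$$\frac1{\Gamma(L,R)}=(1+o(1))\left(\frac1R+\frac{2(1+\kappa)\ln\ln L}{\ln L}\right).$$

*Two GPU types suffice to attain this asymptotic value. If $Q=\infty$, the mixing gain is at most $24(1+\kappa)^2$ for every $L\ge2$.*

We have not optimized the last constant. The reason for the large gain is as follows. A minibatch run entirely on whimpy GPUs uses up its place in flight for a long time. A minibatch run entirely on fast GPUs spends most of their time on recomputation. A mixed plan avoids both costs, because by Lemma 2 slow recomputation need not lengthen the time in flight.

## 7 Partitioning Algorithm

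For given prices with $\mu>0$, the set $W$ can be found with a priority queue. Start with $(0)$. Repeatedly remove a cheapest word and insert its two successors: the word with its last letter increased by one, and the word with $0$ appended. Every word other than $(0)$ has exactly one predecessor, and that predecessor is cheaper. So the first $L$ words removed are $L$ cheapest words.

After tabulating $\varphi$ and $\psi$, the cost of a successor takes constant time to compute. Thus $W$ and $C(\pi)$ take $O(KL+L\log L)$ arithmetic operations. This evaluates the constraint $C(\pi)\ge1$ of the dual program in Lemma 4, which has only $K+2$ variables.

The resulting placement has a simple form. The slope of $\varphi$ is nonincreasing, so each pass moves from slower to faster types as it saves more activations.

## 8 Numerical Results

The examples below are exact calculations. Both use a fast type with $\sigma=\beta=1$ and a slow type with $\sigma=\beta=2$.

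### 8.1 A single minibatch

Take $L=6$, $p_{\rm fast}=2$, $p_{\rm slow}=0$, $\mu=1$ and $\nu=3$. The cheapest words are as follows.

| Layer | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Word | (0,0,0) | (0,0) | (0) | (1,0) | (1) | (2) |
| Cost | 16 | 14 | 12 | 16 | 14 | 16 |

A fast GPU runs forward during $[0,6)$, keeping $x_3$, $x_5$ and $x_6$, and runs backward during $[6,12)$. Slow GPUs rebuild $x_4$ during $[6,8)$, $x_2$ during $[6,10)$, and $x_1$ during $[9,11)$. The plan uses 28 units of slot-time. Its cost is $2\cdot12+28+3\cdot12=88$, the sum of the last row.

### 8.2 Multiple minibatches

The asymptotic formula in Theorem 3 is not a numerical estimate for small $L$. Still, the bound of Theorem 2 is already exceeded at $L=64$ once recomputation is allowed.

Use the plan of Appendix A.3 with $s=2$. Its words use slot-time $2+2j_1+\sum_{t\ge2}(2+3j_t)$. Exactly 64 words have value at most 14, and their values sum to 721. The fast tasks take time 128, so the slow tasks take at most 593. A cluster with 128 fast GPUs, 593 slow GPUs, $M=721$ and $Q=128$ therefore has capacity $1$, the most that its cap allows.

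Now take $p_{\rm fast}=9$, $p_{\rm slow}=0$, $\mu=1$ and $\nu=12$, so that $V=3409$. Words cost $34+10r+2|w|$ on the fast type alone, and $50+2r+4|w|$ on the slow type alone. The 64 cheapest sum to 4028 and 4086, respectively. Also, every plain plan uses at least $64\cdot65=4160$ slot-time.

| Plans allowed | Capacity |
|---|---|
| Plain, as in HetPipe | at most $721/4160<0.174$ |
| Unmixed, with recomputation | at most $3409/4028<0.847$ |
| All | $1$ |

The mixing gain exceeds $1.18$, whereas the plain mixing gain cannot exceed $8/7$ for these types.

## 9 Related Work

Optimal checkpointing of a uniform chain on one processor is due to Griewank and Walther [5]. Chen et al. [6] brought recomputation to DNN training, and GPipe [7] combined it with pipelining. Beaumont et al. [8] study the complexity of pipelined training under memory limits. Section 2.3 compares our results with parallel reversal schedules [2, 3] and with Qi et al. [4].

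Recent systems make both of the choices that we compare. MemX [9] and ETH [10] select recomputation separately for the stages of a heterogeneous pipeline. ASHE [11] gives each GPU type its own asynchronous pipeline group. These systems optimize within particular families of schedules. To our knowledge, neither an exact optimum over all schedules with unequal speeds nor sharp bounds on the mixing gain were previously known.

Several of our tools come from elsewhere. Measuring memory by its integral over time follows Little's law [12] and cumulative pebbling complexity [13]. Turning a fluid program into a periodic schedule is standard [14]. Selecting cheapest words is related to codes with unequal letter costs [15, 16], and inequality (10) below is the usual Kraft-type entropy bound. The new ingredients are the assignment of words to arbitrary heterogeneous plans in Lemma 1 and the timing argument in Lemma 2.

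## 10 Conclusion

For uniform chains with pooled memory and free communication, we determined the capacity of a heterogeneous cluster over all pipelined and data-parallel schedules. Under proportional task times, mixing speeds gains less than $4/3$ without recomputation. With recomputation and a cap on minibatches in flight, the gain can approach any fixed speed ratio as the depth grows. We do not determine the optimum for unequal layers, for costly communication, or for small clusters, where our bound need not be attained.

## A Appendix

We prove Theorem 3. Write

$$\Lambda=\ln L,\qquad\delta=\frac{2\eta\ln\Lambda}{\Lambda}.$$

We must show that $1/\Gamma=(1+o(1))(1/R+\delta)$, and that the gain is at most $24\eta^2$ when $Q=\infty$. All asymptotic estimates depend only on $L$ and $\kappa$.

### A.1 Two estimates for words

Let $\mu=1$ and $\alpha_g=\sigma_g(p_g+1)$, so that $\alpha_g\ge\sigma_g$. On type $g$ alone, a word of length $r$ costs

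$$(r+\kappa)\alpha_g+\eta\sigma_g(|w|+\nu).$$

For an integer $q\ge2$, there are at least $L$ words of length $\lceil\Lambda/\ln q\rceil$ with letters below $q$. By Lemma 3, the least cost per layer of an unmixed plan, denoted $c'$, satisfies

$$c'\le\Bigl(\frac{\Lambda}{\ln q}+\eta\Bigr)(\alpha_g+\eta\sigma_gq)+\eta\sigma_g\nu\qquad\text{for all }g\text{ and }q\ge2.\tag{9}$$

Next, suppose that $\sum_{j\ge0}e^{-H(j)}\le\tfrac12$, and put $H(w)=\sum_tH(j_t)$. Summing over all words gives $\sum_we^{-H(w)}\le1$. By Jensen's inequality, any set $W$ of $L$ words satisfies

$$\frac1L\sum_{w\in W}H(w)\ge\Lambda.\tag{10}$$

### A.2 Upper bound on the gain

By Lemma 4, it suffices to bound $G=c'/\bar c$ at every price vector, where $\bar c=C(\pi)/L$. If $\mu=0$, a plain plan on one type attaining $\varphi(\nu)$ is optimal, so the two costs agree. Assume that $\mu=1$.

A type $g$ minimizing $\alpha_g$ satisfies $\alpha_g+\sigma_gy\le R\varphi(y)$ for all $y\ge0$. Using it for every task gives

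$$G\le R.\tag{11}$$

Apply (10) to the cheapest words with $H(j)=2\ln(j+3)$, noting that $\sum_{j\ge0}(j+3)^{-2}<\tfrac12$. Since $c(w)\ge\sum_t\varphi(j_t)$, some letter $j\le L-1$ satisfies

$$\varphi(j)\le\frac{2\bar c\ln(j+3)}{\Lambda}.$$

Let type $g$ attain $\varphi(j)$. From $\sigma_g(j+1)\le\varphi(j)$ we obtain

$$\sigma_g\le3\bar c/\Lambda.\tag{12}$$

Use (9) for this type, with $q=j+3\le L^2$. The first factor is at most $3\eta\Lambda/\ln q$, and the second is at most $4\eta\varphi(j)$. Therefore

$$c'\le24\eta^2\bar c+\eta\sigma_g\nu.\tag{13}$$

If $Q=\infty$, then $\nu=0$, and (13) proves the constant bound.

For the general bound, suppose first that $G\le\Lambda/\ln^2\Lambda$. Then $G\delta=o(1)$, and (11) gives $G(1/R+\delta)\le1+o(1)$.

Suppose instead that $G>\Lambda/\ln^2\Lambda$. Then $\bar c=o(c')$, so (13) and (12) give

$$\eta\sigma_g\nu\ge(1-o(1))c',\qquad\nu=\Omega(\Lambda^2/\ln^2\Lambda).\tag{14}$$

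Let type $f$ attain $\varphi(\nu)$. Every word costs at least $\eta\varphi(\nu)$, so

$$\bar c\ge\eta\alpha_f+\eta\sigma_f\nu.\tag{15}$$

Since $\sigma_f\ge\sigma_g/R$, (14) shows that the second term is at least $(1-o(1))c'/R$.

For the first term, use (9) for type $f$, with $q=\lceil\Lambda^2/\ln^3\Lambda\rceil$. By (14), $q=o(\nu)$. By (15), $\eta\sigma_fq=o(\bar c)$ and $\eta\sigma_f\nu\le\bar c$. Since $\ln q=(2-o(1))\ln\Lambda$,

$$c'\le(1+o(1))\frac{\eta}{\delta}\bigl(\alpha_f+o(\bar c)\bigr)+\bar c.$$

Thus $\eta\alpha_f\ge(1-o(1))\delta c'-o(\bar c)$. Substituting both bounds into (15) gives

$$\bar c\ge(1-o(1))(\delta+1/R)\,c'.$$

In both cases, $1/G\ge(1-o(1))(1/R+\delta)$.

### A.3 A matching cluster

For $R=1$, the trivial bound $\Gamma\ge1$ suffices. Otherwise put $s=\min\{R,\Lambda\}$, which exceeds $1$ for $L\ge3$. Take a fast type with forward time $1$ and a slow type with forward time $s$. With $r=\lceil\log_2L\rceil$, let

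$$n_{\rm fast}=Q=1,\qquad n_{\rm slow}=M=2sr.$$

**Mixed plans:** Set $\mu=1$, $p_{\rm slow}=0$ and $p_{\rm fast}=sL$. Choose $\nu$ so large that the fast type is strictly cheaper in $\varphi(y)$ for all $y\ge\nu$. The slow type is strictly cheaper for $0\le y\le L-1$.

The plan of Lemma 3 then runs the root pass and all backward tasks on the fast type, and all other passes on the slow type. Its fast GPU time and its time in flight both equal $\eta L$. Its cost is therefore $\eta L(sL+\nu)$ plus its slot-time.

A word of length $r$ with letters in $\{0,1\}$ satisfies

$$c(w)-\eta(sL+\nu)=(1+j_1)+s\sum_{t=2}^r(1+j_t)+\kappa(1+|w|)\le2\eta sr.$$

There are at least $L$ such words, so the plan uses at most $\eta LM$ slot-time. Every running task occupies a slot, so its slow GPU time is also at most $\eta LM$. The plan thus fits the average resources at rate $1/(\eta L)$. The cap permits no higher rate, so

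$$\lambda^*=\frac1{\eta L}.$$

**Unmixed plans:** A slow minibatch is in flight for at least $\eta sL$. Such minibatches contribute a rate of at most $1/(\eta sL)$.

For fast minibatches, use the prices $\mu=1$, $\nu=p_{\rm slow}=0$ and $p_{\rm fast}=M\ln(2M+2)-1$. On the fast type alone, $\varphi(j)=MH(j)$, where $H(j)=\ln(2M+2)+j/M$. Since $1-e^{-1/M}\ge1/(M+1)$, we have $\sum_je^{-H(j)}\le\tfrac12$.

By Lemma 1 and (10), each fast minibatch costs at least $LM\Lambda$. The cluster is worth at most $M(1+\ln(2M+2))$ per unit time. Since $M=O(\Lambda^2)$, fast minibatches contribute a rate of at most

$$\frac{1+\ln(2M+2)}{L\Lambda}\le\frac{(1+o(1))\delta}{\eta L}.$$

Add the two rates and divide by $\lambda^*$. Using $1/s\le1/R+1/\Lambda$ and $1/\Lambda=o(\delta)$, we obtain

$$\frac1{\Gamma(L,R)}\le\frac1s+(1+o(1))\delta\le(1+o(1))\Bigl(\frac1R+\delta\Bigr).$$

Together with Section A.2, this proves Theorem 3. ∎
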